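# Limit theorems for integrated quantiles follow from limit theorems for Lipschitz means

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gribkova, Wang and Zitikis (2025) linearize integrated quantiles under an arbitrary sampling design, provided that the estimated distribution function converges uniformly at the rate of the limit theorem. We remove this requirement. If the normalized estimation error of the mean of every Lipschitz function converges in distribution, then so does that of every integrated quantile. The dependence, the normalization and the limit law are unrestricted, and the population may have atoms and gaps. The same holds for $L$-functionals whose weight has finite $r$-variation for some $r<2$, and it fails for $r=2$. We also give a necessary and sufficient condition for linearization and a finite-sample bound on the bias. For stationary time series, $M_2$-mixing at any polynomial rate of exponent greater than $1/2$ suffices, and this exponent is optimal.

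## 1 Introduction

Sample quantiles have limiting distributions only under local assumptions on the population cumulative distribution function (cdf) $F$. Their integrals need much less. The tail-value-at-risk, trimmed means, and the Lorenz and Gini curves can all be treated without a density, as is known from Stigler (1973) and Csörgő and Zitikis (1996).

Gribkova, Wang and Zitikis (2025), henceforth GWZ, developed a version of this theory that is free of the sampling design. Let $\mathcal F_1^+$ and $\mathcal F_1^-$ be the classes of cdf's with integrable positive and negative parts, respectively, and let $\mathcal F_1$ be their intersection. Theorem 3.1 of GWZ states that, for $F,G\in\mathcal F_1^+$ and $p\in(0,1)$,
$$\int_p^1\big(G^{-1}-F^{-1}\big)\,du=\int_{F^{-1}(p)}^\infty(F-G)\,dx-\mathrm{Rem}(p;F,G),\tag{1.1}$$
where
$$0\le \mathrm{Rem}(p;F,G)=\int_{G^{-1}(p)}^{F^{-1}(p)}(G-p)\,dx\le\big|G^{-1}(p)-F^{-1}(p)\big|\,\sup_x|G(x)-F(x)|.\tag{1.2}$$
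Now let $F_n$ be random cdf's and let $A_n\to\infty$ be positive constants. Their Corollary 3.3 deduces that
$$A_n\int_p^1\big(F_n^{-1}-F^{-1}\big)\,du=A_n\int_{F^{-1}(p)}^\infty(F-F_n)\,dx+o_{\mathbb P}(1)\tag{1.3}$$
whenever $F_n^{-1}(p)\to F^{-1}(p)$ in probability and
$$A_n\sup_x|F_n(x)-F(x)|=O_{\mathbb P}(1).\tag{1.4}$$

The leading term in (1.3) is the error in estimating the mean of the Lipschitz function $(x-F^{-1}(p))^+$. Condition (1.4), in contrast, concerns indicators. Outside simple random sampling, indicators are harder to control, and their means may converge at a strictly slower rate.

Related work also relies on information beyond limit theorems for Lipschitz means. Wei and Zitikis (2023) replace the supremum in (1.2) by $|G(F^{-1}(p))-p|$, which still involves an indicator. The delta methods of Krätschmer, Schied and Zähle (2015) and Kaji (2019) start from weak convergence of $A_n(F_n-F)$ in a function space. Zwingmann and Holzmann (2016) work with independent data, as do Beare and Kaji (2026), who find exact conditions for convergence of the whole integrated quantile process. Dehling, Durieu and Volný (2009) do start from a central limit theorem for Lipschitz functions. To reach the empirical process, they add a fourth-moment inequality and a modulus of continuity for $F$.

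We show that for integrated quantiles the following condition is enough.

**(L)** The cdf's $F$ and $F_n$ are in $\mathcal F_1$, and $A_n\big(\int f\,dF_n-\int f\,dF\big)$ converges in distribution for every Lipschitz function $f:\mathbb R\to\mathbb R$.

Condition (L) involves one fixed $f$ at a time and contains no moment bound for the errors. It implies (1.3) at every continuity point of $F^{-1}$, and it implies convergence in distribution at all other levels as well.

## 2 An overview

Section 3 treats the upper-layer integral $\int_p^1F^{-1}(u)\,du$. It replaces (1.2) by a bound that uses four linear statistics with non-random coefficients, and shows that (L) makes them negligible. Section 4 treats the lower and middle layers, and Section 5 stationary time series. Section 6 contains the most general result, Theorem 6.2 on $L$-functionals, and shows that its exponent is sharp. Section 7 concludes, and the longer proofs are in Appendix A.

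Random cdf's are assumed jointly measurable, and their membership in a class is meant almost surely. For a bounded Borel function $g$, put
$$\mu_n(g)=A_n\int g(x)\big(F(x)-F_n(x)\big)\,dx,\qquad \mu_n(B)=\mu_n(\mathbf 1_B).$$
By Fubini's theorem, $\mu_n(g)=A_n(\int f\,dF_n-\int f\,dF)$ when $f$ is a primitive of $g$. Thus (L) says that $\mu_n(g)$ converges in distribution for every bounded Borel $g$. We also use a weaker condition, which makes sense without first moments.

**(L₀)** $\mu_n(g)$ converges in distribution for every bounded Borel $g$ with bounded support.

**Note 2.1.** Several ingredients are borrowed.

- The remainder is the maximum of a concave function, a form of the variational formula of Rockafellar and Uryasev (2002). Using convexity in place of uniform estimates is the method of Hjort and Pollard (1993).
- The correction at a jump of $F^{-1}$ goes back to Stigler (1973).
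- Representation (A.2) is a variant of Lemma 2.4 of Beare and Kaji (2026).
- Lemma A.2 is a standard argument from the theory of random measures; see Kwapień and Woyczyński (1992).
- Lemma A.3 adapts the gliding-hump proof of the Vitali–Hahn–Saks theorem to convergence in distribution.
- The pairing of variation exponents in Theorem 6.2 follows Young (1936).

## 3 The upper-layer integral

Fix $p\in(0,1)$ and write $q=F^{-1}(p)$ and $\bar q=F^{-1}(p+)$. Then $F<p$ on $(-\infty,q)$, $F=p$ on $[q,\bar q)$, and $F>p$ on $(\bar q,\infty)$. Since $G(x)\ge p$ exactly when $x\ge G^{-1}(p)$, any two cdf's satisfy
$$\mathrm{Rem}(p;F,G)=\max_{t\in\mathbb R}\int_q^t(p-G)\,dx=\mathrm{Gap}(p;F,G)+R(p;F,G),\tag{3.1}$$
where
$$\mathrm{Gap}(p;F,G)=\int_q^{\bar q}(F-G)^+dx,\qquad R(p;F,G)=\int_{-\infty}^q(G-p)^+dx+\int_{\bar q}^\infty(p-G)^+dx .$$
The gap term vanishes when $F^{-1}$ is continuous at $p$.

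For $h>0$, define $a_h<q$ and $b_h>\bar q$ by
$$\int_{a_h}^q(p-F)\,dx=\int_{\bar q}^{b_h}(F-p)\,dx=2h.\tag{3.2}$$
These points exist and are unique, and $a_h\uparrow q$ and $b_h\downarrow\bar q$ as $h\downarrow0$. Let $\mathcal J_h$ consist of the two halves of $[a_h,q)$ and the two halves of $[\bar q,b_h)$. These four intervals do not depend on $G$. The theorems of this section are proved in Appendix A.2.

**Theorem 3.1.** *Let $F$ and $G$ be any cdf's, and let $h>0$. If $\big|\int_J(F-G)\,dx\big|\le h$ for all four $J\in\mathcal J_h$, then*
$$0\le R(p;F,G)\le4h .$$

This suggests the following replacement for (1.4).

**(E)** $\mu_n(I_n)\to0$ in probability for every sequence of non-random intervals $I_n$ whose endpoints both tend to $q$, or both tend to $\bar q$.

**Corollary 3.1 (asymptotic distribution).** *Under* (E), *$A_nR(p;F,F_n)=o_{\mathbb P}(1)$. If also $F,F_n\in\mathcal F_1^+$, then*
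$$A_n\int_p^1\big(F_n^{-1}-F^{-1}\big)\,du=\mu_n\big([q,\infty)\big)-A_n\mathrm{Gap}(p;F,F_n)+o_{\mathbb P}(1).\tag{3.3}$$
*In particular, when $F^{-1}$ is continuous at $p$, statement (1.3) holds. Its left-hand side then converges in distribution if and only if $\mu_n([q,\infty))$ does, and the limits agree.*

*Proof.* Theorem 3.1 with $h=\varepsilon/A_n$ gives
$$\mathbb P\big(A_nR(p;F,F_n)>4\varepsilon\big)\le\sum_{J\in\mathcal J_h}\mathbb P\big(|\mu_n(J)|>\varepsilon\big)\to0 .$$
Now use (1.1) and (3.1). ∎

**Note 3.1.** Corollary 3.1 contains Corollary 3.3 of GWZ. Condition (1.4) implies (E), and together with consistency of $F_n^{-1}(p)$ it makes the gap term negligible.

The next theorem shows that (E) often needs no separate verification.

**Theorem 3.2.** *Condition* (L₀) *implies* (E) *at every $p\in(0,1)$.*

Theorem 3.1 also bounds the size of the bias, whose sign was determined by GWZ.

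**Corollary 3.2 (bias).** *Let $F\in\mathcal F_1^+$ and $\mathbb EF_n(x)=F(x)$ for all $x$. Suppose that $\sigma_n^2=\sup_I\mathrm{Var}\big(\int_IF_n\,dx\big)$ is finite, where $I$ runs over bounded intervals. Then*
$$-17\sigma_n\le\mathbb E\int_p^1F_n^{-1}\,du-\int_p^1F^{-1}\,du\le0 .$$
*If $A_n\sigma_n=O(1)$,* (E) *holds, and $F^{-1}$ is continuous at $p$, then the bias is $o(1/A_n)$.*

*Proof.* By Tonelli's theorem, $F_n\in\mathcal F_1^+$ and the linear term in (1.1) has mean zero. The bias is therefore $-\mathbb E\,\mathrm{Gap}-\mathbb ER$.

Unbiasedness makes $F_n$ almost surely constant on $[q,\bar q)$. Hence $\mathrm{Gap}=\big(\int_q^{\bar q}(F-F_n)\,dx\big)^+$, whose mean is at most $\sigma_n$.

Theorem 3.1 and Chebyshev's inequality give $\mathbb P(R>4h)\le\min\{1,4\sigma_n^2/h^2\}$, so $\mathbb ER\le16\sigma_n$. When $A_n\sigma_n=O(1)$, the same tail bound makes $A_nR$ uniformly integrable, and Corollary 3.1 gives the last claim. ∎

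Under a boundedness assumption much weaker than (1.4), we can characterize (1.3) exactly, in terms of one-dimensional distributions of linear statistics.

**Theorem 3.3.** *Let $F,F_n\in\mathcal F_1^+$, and let $U\supset[q,\bar q]$ be a bounded open interval. Suppose that the family of random variables $A_n\int_q^t(F-F_n)\,dx$, $n\ge1$, $t\in U$, is bounded in probability. Then (1.3) holds if and only if*
$$\sup_{t\in U}\ \mathbb P\Big(A_n\int_q^t(p-F_n)\,dx>\varepsilon\Big)\to0\quad\text{for every }\varepsilon>0.\tag{3.4}$$

**Example 3.1 (stratified sampling).** Let $F$ be uniform on $[0,1]$. Let $F_n$ be the empirical cdf of $X_j=(j-1+U_j)/n$, $1\le j\le n$, where the $U_j$ are independent and uniform on $[0,1]$. This is the design of Haber (1966). With $A_n=n^{3/2}$,
$$\mu_n(g)=\sqrt n\sum_{j=1}^n\big(f(X_j)-\mathbb Ef(X_j)\big),\qquad f'=g.$$
The summands are independent and bounded by $n^{-1/2}\|g\|_\infty$. The variance is at most $\int_0^1g^2$, and it tends to $\frac1{12}\int_0^1g^2$ for continuous $g$. By approximation in $L^2$, the same limit holds for all bounded $g$. Lindeberg's theorem gives (L), and (1.3) follows.

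However, $\sup_x|F_n-F|\ge\int|F_n-F|\,dx\ge1/(4n)$. Thus $A_n(F_n-F)$ diverges in both the uniform norm and the $L^1$ norm.

**Example 3.2 (the role of the hypotheses).** Let $F$ and $F_n$ be point masses at $0$ and $1/n$, and let $A_n=n$. The errors $n(f(1/n)-f(0))$ are bounded for every Lipschitz $f$. They converge for every continuously differentiable $f$ and every convex $f$. Nevertheless $A_n\mathrm{Rem}(p;F,F_n)=p$, so (1.3) fails. Hence convergence in (L) cannot be weakened to boundedness, and neither of these two classes can replace the Lipschitz class.

## 4 The lower- and middle-layer integrals

Let $0<p_1<p_2<1$ and $q_i=F^{-1}(p_i)$. Theorems 5.1 and 6.1 of GWZ state that
$$\int_0^p\big(G^{-1}-F^{-1}\big)du=\int_{-\infty}^q(F-G)\,dx+\mathrm{Rem}(p;F,G)$$
for $F,G\in\mathcal F_1^-$, and that
$$\int_{p_1}^{p_2}\big(G^{-1}-F^{-1}\big)du=\int_{q_1}^{q_2}(F-G)\,dx+\mathrm{Rem}(p_2;F,G)-\mathrm{Rem}(p_1;F,G)$$
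for all cdf's. Combining these with (3.1) and the first assertion of Corollary 3.1 gives the following result.

**Corollary 4.1 (asymptotic distribution).** *Assume* (L₀), *or only* (E) *at the levels involved. If $F,F_n\in\mathcal F_1^-$, then*
$$A_n\int_0^p\big(F_n^{-1}-F^{-1}\big)du=\mu_n\big((-\infty,q)\big)+A_n\mathrm{Gap}(p;F,F_n)+o_{\mathbb P}(1).$$
*Without any moment assumption,*
$$A_n\int_{p_1}^{p_2}\big(F_n^{-1}-F^{-1}\big)du=\mu_n\big([q_1,q_2)\big)+A_n\mathrm{Gap}(p_2;F,F_n)-A_n\mathrm{Gap}(p_1;F,F_n)+o_{\mathbb P}(1).$$

## 5 Illustrations: stationary time series

Let $(X_t)$ be strictly stationary with marginal cdf $F$ and $\mathbb EX_0^2<\infty$. Let $F_n$ be the empirical cdf of $X_1,\dots,X_n$, and take $A_n=\sqrt n$. Any central limit theorem whose hypotheses are preserved by Lipschitz transformations now extends to integrated quantiles.

We use $M$-mixing, due to Berkes, Hörmann and Schauer (2011), in the form stated by GWZ. The series is *$M_2$-mixing with rate $\varrho_m$* if there are random variables $\Psi_t^{(m)}$ with two properties:

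- $\|X_t-\Psi_t^{(m)}\|_2\le\varrho_m$ for all $t$ and $m$.
- The vectors $(\Psi_t^{(m_i)}:t\in I_i)$, $1\le i\le k$, are independent whenever the integer intervals $I_i$ satisfy $\mathrm{dist}(I_i,I_j)>\max\{m_i,m_j\}$ for $i\ne j$.

**Corollary 5.1.** *Suppose that one of the following holds.*

1. *The series is $M_2$-mixing with a non-increasing rate such that $\sum_m m^{-1/2}\varrho_m<\infty$.*
2. *$X_t=H(\varepsilon_t,\varepsilon_{t-1},\dots)$ with iid $\varepsilon_t$, and $\sum_{t\ge0}\|X_t-X_t'\|_2<\infty$. Here $X_t'$ is obtained by replacing $\varepsilon_0$ with an independent copy.*
3. *The series is associated, and $\sum_{t\ge0}\mathrm{Cov}(X_0,X_t)<\infty$.*
4. *$X_t=\varphi\circ T^t$, where $\varphi$ is Hölder continuous and $T$ is a probability-preserving map of a metric space for which all observables with that Hölder exponent satisfy the central limit theorem.*

*Then* (L) *holds with centered, possibly degenerate, normal limits. If $F^{-1}$ is continuous at $p$, then $\sqrt n\int_p^1(F_n^{-1}-F^{-1})\,du$ has the same normal limit as*
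$$n^{-1/2}\sum_{t=1}^n\big(f(X_t)-\mathbb Ef(X_0)\big),\qquad f(x)=(x-q)^+.$$
*At continuity points, the same holds for the lower layer with $f(x)=x\wedge q$ and for the middle layer with $f(x)=(x\vee q_1)\wedge q_2$.*

*Proof.* By Theorem 3.2 and Corollaries 3.1 and 4.1, it suffices to prove the central limit theorem for $f(X_t)$ with $f$ Lipschitz. Case 1 is Lemma A.4. The condition in case 2 passes to $f(X_t)$ and implies the central limit theorem (Wu, 2005). In case 4, $f\circ\varphi$ has the same Hölder exponent as $\varphi$.

In case 3, write $f=f_1-f_2$ with $f_1,f_2$ non-decreasing and Lipschitz. For $a,b\ge0$, the series $(af_1+bf_2)(X_t)$ is associated, and its covariances are summable by Hoeffding's covariance formula. By Newman (1980), its normalized sums converge to $\mathcal N(0,Q(a,b))$, where the covariance series $Q$ is a quadratic form.

Every subsequential joint limit of the normalized sums for $f_1$ and $f_2$ has normal marginals, and hence an entire moment generating function. This function equals $e^{Q/2}$ on a quadrant, and therefore everywhere. The joint limit is thus unique and normal. ∎

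**Note 5.1.** Corollary 8.4 of GWZ assumes a Hölder continuous $F$, $S$-mixing with exponent greater than $4$, and $M$-mixing in $L^s$ for some $s>2$ with $\varrho_m=O(m^{-A})$ and $A>1$. Case 1 drops the first two assumptions and weakens the third to $s=2$ and $A>1/2$.

In the next two examples, the $\eta_t$ are iid standard normal. The claims of unboundedness are proved in Appendix A.4.

**Example 5.1 (the exponent $1/2$ is optimal).** The series $X_t=\sum_{k\ge0}\eta_{t-k}/(k+1)$ is $M_2$-mixing with $\varrho_m=m^{-1/2}$, as truncation at $k=m$ shows. For every $p\in(0,1)$, the sequence $\sqrt n\int_p^1(F_n^{-1}-F^{-1})\,du$ is not bounded in probability.

**Example 5.2 (condition (1.4) fails).** Let $U_t$ be uniform on $(0,1)$, and let $\mathbb P(K_t=k)$ be proportional to $k^{-5/4}$ for $k\ge1$. Take all the $\eta_t,U_t,K_t$ independent, and put
$$X_t=2^{-K_t}\,U_t\,\mathrm{sign}(\eta_t+\dots+\eta_{t-K_t+1}).$$
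With $\Psi_t^{(m)}=X_t\mathbf 1\{K_t\le m\}$, the series is $M_2$-mixing with $\varrho_m=2^{-m}$. Its cdf is continuous and strictly increasing on $[-1/2,1/2]$, so Corollary 5.1 applies at every level. Yet $\sqrt n\,(F_n(0)-F(0))$ is not bounded in probability. For $p=1/2$, the rate in (1.4) therefore fails even at the single point $F^{-1}(p)$.

## 6 $L$-functionals

Let $L_w(F)=\int_0^1F^{-1}(u)w(u)\,du$. The weight $w$ has *finite $r$-variation* if
$$\sup\sum_i|w(u_i)-w(u_{i-1})|^r<\infty,$$
where the supremum is over finite increasing sequences in $(0,1)$. Weights of bounded variation have this property with $r=1$, and Hölder weights of order $\alpha$ have it with $r=1/\alpha$.

Such a weight is bounded and has one-sided limits. Write $j_w(p)=w(p+)-w(p-)$ for $0<p<1$. Put $w_+(u)=w(u+)$ for $0\le u<1$, and $w_+(1)=w(1-)$.

To handle these weights we need to control the remainder at many levels at once. Set $R(0;F,G)=R(1;F,G)=0$. The next two theorems are proved in Appendix A.3.

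**Theorem 6.1.** *For every $F\in\mathcal F_1$ and $h>0$, there is a finite partition $\mathcal P_h$ of $\mathbb R$ into intervals with the following property. For all $G\in\mathcal F_1$, $N\ge1$ and $0\le p_0\le\dots\le p_N\le1$,*
$$\sum_{i=1}^N\big|R(p_i;F,G)-R(p_{i-1};F,G)\big|\le24Nh+\frac{24}h\sum_{J\in\mathcal P_h}\Big(\int_J(F-G)\,dx\Big)^2 .$$

Under (L), linearity and the Cramér–Wold device show that the finite-dimensional distributions of $g\mapsto\mu_n(g)$ converge. Let $\mathcal L(g)$ be a process with the limiting distributions. For each $p$, put
$$\mathcal M(p)=\sup_t\mathcal L\big(\mathbf 1_{[q,t)}\big),$$
where $t$ runs over the points $q+i2^{-k}(\bar q-q)$ with $0\le i\le2^k$ and $k\ge1$. Note that $\mathcal M(p)=0$ when $F^{-1}$ is continuous at $p$.

**Theorem 6.2.** *Assume* (L), *and let $w$ have finite $r$-variation for some $r\in[1,2)$. Then*
$$A_n\big(L_w(F_n)-L_w(F)\big)=\mu_n(w_+\circ F)-A_n\sum_pj_w(p)\,\mathrm{Gap}(p;F,F_n)+o_{\mathbb P}(1),\tag{6.1}$$
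*and*
$$A_n\big(L_w(F_n)-L_w(F)\big)\xrightarrow{d}\mathcal L(w_+\circ F)-\sum_pj_w(p)\,\mathcal M(p).\tag{6.2}$$
*The sums run over the common jump points of $w$ and $F^{-1}$, and they converge absolutely almost surely.*

**Note 6.1.** Both sides of (6.2) are linear in $w$, so the convergence is joint for finitely many weights. Indicator weights give the three layer integrals at arbitrary levels. If the mean is non-zero, the delta method then gives the limits of the Lorenz and Gini curves at finitely many levels. All of this applies to the time series of Corollary 5.1.

**Example 6.1 (Theorem 6.2 fails for $r=2$).** Take the design of Example 3.1 and
$$w(u)=\sum_{k\ge0}2^{-k}\sin(2\pi4^ku).$$
We have $|w(u)-w(v)|\le\sum_k2^{-k}\min\{2,2\pi4^k|u-v|\}\le C|u-v|^{1/2}$, so $w$ has finite $2$-variation. Let $\bar w_j$ be the average of $w$ over the $j$th stratum, on which $F_n^{-1}=X_j$. With $\{\cdot\}$ denoting the fractional part,
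$$n^{3/2}\big(L_w(F_n)-L_w(F)\big)=\frac1{\sqrt n}\sum_{j=1}^n\Big(U_j-\frac12\Big)\bar w_j+\sqrt n\int_0^1w(u)\Big(\frac12-\{nu\}\Big)du .$$
The first term converges in distribution to $\mathcal N\big(0,\frac1{12}\int_0^1w^2\big)$. The Fourier series $\frac12-\{y\}=\sum_{m\ge1}\sin(2\pi my)/(\pi m)$ shows that the second term equals
$$\frac{n^{3/2}}{2\pi}\sum_{k:\ n\mid4^k}8^{-k}.$$
This is $4/(7\pi)$ when $n$ is a power of $4$, and $0$ when $n>1$ is odd. Thus (L) holds, but the normalized $L$-statistic has no limiting distribution.

## 7 Conclusion

A limit theorem for the means of all Lipschitz functions implies one for integrated quantiles, whatever the sampling design. It also implies one for every $L$-functional whose weight has finite $r$-variation with $r<2$. The examples show that these conclusions can hold when (1.4) fails, and that neither the exponent $2$ for weights nor the exponent $1/2$ for $M_2$-mixing can be improved. The limit theorems concern finitely many levels and bounded weights. We make no claim about weak convergence of the whole integrated quantile process.

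## Appendix A: Technicalities

### A.1 Auxiliary lemmas

Write $\delta(I)=\int_I(F-G)\,dx$. For a bounded interval $I$ with left and right halves $I'$ and $I''$, put
$$\kappa_F(I)=\int_{I''}F\,dx-\int_{I'}F\,dx,\qquad m(I)=\max\{|\delta(I')|,|\delta(I'')|\}.$$
Directly from the definitions, for every constant $p$,
$$\kappa_F(I)\le\int_I|F-p|\,dx,\qquad\kappa_G(I)=\kappa_F(I)+\delta(I')-\delta(I'').\tag{A.1}$$

**Lemma A.1.** *(a) For every bounded interval $I$,*
$$\int_I|F-G|\,dx\le4\kappa_F(I)+4m(I).$$
*(b) If $\phi$ is continuous and concave on $[a,b]$, and $a=t_0<\dots<t_N=b$ are equally spaced, then*
$$\max\phi-\max_k\phi(t_k)\le\frac2N\big(\max\phi-\min\{\phi(a),\phi(b)\}\big).$$

*Proof.* (a) Let $c$ be the midpoint of $I$, and let $d=F(c)-G(c)$. Monotonicity gives $\kappa_F(I)=\int_I|F-F(c)|\,dx$, and likewise for $G$. Hence $\int_I|F-G-d|\,dx\le\kappa_F+\kappa_G$, which implies $|I|\,|d|\le|\delta(I)|+\kappa_F+\kappa_G$. Adding these bounds and using (A.1),
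$$\int_I|F-G|\,dx\le4\kappa_F+2|\delta(I')-\delta(I'')|+|\delta(I')+\delta(I'')|\le4\kappa_F+4m(I).$$

(b) Let $T$ be a maximizer, and let $e$ be the endpoint farther from $T$. Some grid point equals $(1-\lambda)T+\lambda e$ with $0\le\lambda\le\min\{1,2/N\}$. By concavity, $\phi$ is at least $\phi(T)-\lambda(\phi(T)-\phi(e))$ there. ∎

In the next two lemmas, $U$ is an interval with $\int_U|F-F_n|\,dx<\infty$ almost surely. We write $\mathcal B(U)$ for the Banach space of bounded Borel functions that vanish outside $U$.

**Lemma A.2.** *Suppose that $\mu_n(g)=O_{\mathbb P}(1)$ for each $g\in\mathcal B(U)$. Then there is a function $\theta$, with $\theta(M)\to0$ as $M\to\infty$, such that*
$$\mathbb P\Big(\sum_i\mu_n(g_i)^2>4M^2\Big)\le6\theta(M)$$
*for every $n$ and every countable family $g_i\in\mathcal B(U)$ with $\sum_i|g_i|\le1$.*

*Proof.* Each $\mu_n$ is a continuous linear map from $\mathcal B(U)$ into the space of random variables with the topology of convergence in probability. The orbits are bounded. By the Banach–Steinhaus theorem for maps into topological vector spaces (Rudin, 1991, Theorem 2.6), the maps are equicontinuous. Hence
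$$\theta(M):=\sup_n\sup_{\|g\|_\infty\le1}\mathbb P(|\mu_n(g)|>M)\to0 .$$

By monotone convergence it suffices to treat finite families. Let $\epsilon_i$ be independent random signs, independent of $F_n$. By the Paley–Zygmund inequality, $(\sum\epsilon_ia_i)^2\ge\frac14\sum a_i^2$ with probability at least $3/16$, for any real numbers $a_i$. Since $\|\sum\epsilon_ig_i\|_\infty\le1$, Fubini's theorem gives
$$\tfrac3{16}\,\mathbb P\Big(\sum_i\mu_n(g_i)^2>4M^2\Big)\le\mathbb P\Big(\Big|\mu_n\Big(\sum_i\epsilon_ig_i\Big)\Big|>M\Big)\le\theta(M).\qquad∎$$

**Lemma A.3.** *Suppose that $\mu_n(g)$ converges in distribution for each $g\in\mathcal B(U)$. If $I_n\subset U$ are non-random intervals with $|I_n|\to0$, then $\mu_n(I_n)\to0$ in probability.*

*Proof.* The functional $\|Y\|_0=\mathbb E(|Y|\wedge1)$ is subadditive. By assumption, $\nu(B)=\lim_n\|\mu_n(B)\|_0$ exists for every Borel set $B\subset U$.

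*Step 1.* If $C_1,C_2,\dots\subset U$ are disjoint, then $\inf_i\nu(C_i)=0$. Indeed, the Cauchy–Schwarz inequality and Lemma A.2 give
$$\frac1k\sum_{i\le k}\|\mu_n(C_i)\|_0\le\frac{2M}{\sqrt k}+6\theta(M).$$
Let $n$, $k$ and $M$ tend to infinity, in that order.

*Step 2.* Suppose the lemma is false. Then there are $\varepsilon>0$ and $n_1<n_2<\cdots$ such that, for all $k$,
$$\|\mu_{n_k}(I_{n_k})\|_0>4\varepsilon,\qquad A_{n_k}\sum_{j>k}|I_{n_j}|<\varepsilon .$$
The second property is obtained by thinning the subsequence. Put $E_k=\bigcup_{j>k}I_{n_j}$. Since $|F-F_n|\le1$, we have $|\mu_{n_k}(B)|<\varepsilon$ for every Borel $B\subset E_k$. The sets $B_k=I_{n_k}\setminus E_k$ are disjoint and satisfy $\|\mu_{n_k}(B_k)\|_0>3\varepsilon$. For $S\subset\mathbb N$, write $B_S=\bigcup_{k\in S}B_k$.

*Step 3.* There is an infinite set $S$ such that $\nu(B_{S'})<\varepsilon$ for all $S'\subset S$. Otherwise, split $\mathbb N$ into infinitely many infinite sets and choose an offending subset of each. This contradicts Step 1.

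*Step 4.* By Step 3, we can choose $k_1<k_2<\cdots$ in $S$ successively so that
$$\big\|\mu_{n_{k_j}}\big(B_{\{k_1,\dots,k_{j-1}\}}\big)\big\|_0<\varepsilon .$$
Let $S'=\{k_1,k_2,\dots\}$. Split $B_{S'}$ into the sets with index below, equal to, and above $k_j$. The last part lies in $E_{k_j}$, so
$$\|\mu_{n_{k_j}}(B_{S'})\|_0>3\varepsilon-\varepsilon-\varepsilon=\varepsilon$$
for every $j$. Hence $\nu(B_{S'})\ge\varepsilon$, contradicting Step 3. ∎

The last lemma uses standard blocking. We include the proof because the approximating variables in the definition of $M_2$-mixing need not be stationary.

**Lemma A.4.** *In case 1 of Corollary 5.1, $n^{-1/2}\sum_{t=1}^n(f(X_t)-\mathbb Ef(X_0))$ converges to a centered normal law for every Lipschitz $f$.*

*Proof.* Assume that $f$ is $1$-Lipschitz. Let $Y_t$ and $Y_{t,j}$ be the centered versions of $f(X_t)$ and $f(\Psi_t^{(2^j)})$. The differences $Y_{t,j+1}-Y_{t,j}$ have $L^2$ norm at most $2\varrho_{2^j}$ and are uncorrelated at lags greater than $2^{j+1}$. Telescoping gives, for every finite set $T$ of integers,
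$$\Big\|\sum_{t\in T}(Y_t-Y_{t,j})\Big\|_2\le\tau_j|T|^{1/2},\qquad\tau_j=5\sum_{i\ge j}2^{i/2}\varrho_{2^i}.$$
Here $\tau_j\to0$ by Cauchy's condensation test. The $Y_{t,0}$ are bounded in $L^2$ and uncorrelated at lags greater than $1$, so also $\|\sum_{t\in T}Y_t\|_2\le C|T|^{1/2}$.

Fix $j$, and divide $\{1,\dots,n\}$ into blocks of length $4^j$ separated by $2^j$ omitted indices. We modify the law of $n^{-1/2}\sum_{t\le n}Y_t$ in three steps and measure each change in the quadratic Wasserstein distance $W_2$.

1. Discarding the omitted indices and any incomplete block costs at most $C2^{-j/2}+o(1)$.
2. Replacing $Y_t$ by $Y_{t,j}$ costs at most $\tau_j$ and makes the block sums independent.
3. Replacing these by iid copies of $Y_1+\dots+Y_{4^j}$ costs at most $\tau_j$. To see this, take the pairs formed by each true block sum and its approximation, and realize them independently for different blocks.

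The iid central limit theorem holds in $W_2$. Hence, for some $v_j\ge0$,
$$\limsup_nW_2\Big(n^{-1/2}\sum_{t\le n}Y_t,\ \mathcal N(0,v_j)\Big)\le2\tau_j+C2^{-j/2}.$$
By the triangle inequality, $(\sqrt{v_j})$ is a Cauchy sequence, and the lemma follows. ∎

### A.2 Proofs of Theorems 3.1, 3.2 and 3.3

*Proof of Theorem 3.1.* Since $G$ is monotone, at most one of the two integrals defining $R$ is non-zero. By reflection it suffices to bound the second.

Let $I=[\bar q,b_h]$, with midpoint $c$, and let $\phi(t)=\int_{\bar q}^t(p-G)\,dx$. The integral in question is $\max_{t\ge\bar q}\phi(t)$. The function $\phi$ is concave, with $\phi(\bar q)=0$ and $\phi(b_h)=\delta(I)-2h\le0$. Thus $\phi\le0$ beyond $b_h$, and the maximum is attained at some $T\in I$.

The point $c$ is a convex combination of $T$ and an endpoint $e$ of $I$, with weight at least $1/2$ on $T$. Since $\phi(T)\ge\phi(e)\ge\phi(b_h)$, concavity gives $2\phi(c)\ge\phi(T)+\phi(b_h)$. By (A.1) and (3.2),
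$$\phi(T)\le2\phi(c)-\phi(b_h)=\kappa_G(I)\le\kappa_F(I)+2h\le4h.\qquad∎$$

*Proof of Theorem 3.2.* Apply Lemma A.3 with $U=(q-1,\bar q+1)$. ∎

*Proof of Theorem 3.3.* Let $\phi_n(t)=\int_q^t(p-F_n)\,dx$. By (1.1) and (3.1), statement (1.3) means that $A_n\max\phi_n\to0$ in probability. This implies (3.4).

Conversely, assume (3.4), and fix $\varepsilon,\eta>0$. Put $h=M/A_n$, so that $[a_h,b_h]\subset U$ for large $n$. For $t\in\{a_h,b_h\}$,
$$\phi_n(t)=\int_q^t(F-F_n)\,dx-2h.$$
By the boundedness assumption, we can fix $M$ so that, for all large $n$, both values lie in $[-4h,0]$ with probability at least $1-\eta$.

On this event the concave function $\phi_n$, which vanishes at $q$, attains its maximum in $[a_h,b_h]$. Lemma A.1(b) with a fixed $N\ge\max\{4,16M/\varepsilon\}$ gives
$$A_n\max\phi_n\le2\max_kA_n\phi_n(t_k)+\varepsilon .$$
The $N+1$ points $t_k$ are non-random, so (3.4) yields $\limsup_n\mathbb P(A_n\max\phi_n>3\varepsilon)\le\eta$. ∎

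### A.3 Proofs of Theorems 6.1 and 6.2

*Proof of Theorem 6.1.*

*Step 1: the partition.* Start from $t_0=0$. If $\int_{t_i}^\infty(1-F)\,dx\le2h$, call $[t_i,\infty)$ a cell and stop. Otherwise choose $t_{i+1}$ with $\kappa_F([t_i,t_{i+1}))=2h$, and call this interval a cell. The choice is possible because $\kappa_F([t_i,t))$ is continuous in $t$, starts from $0$, and tends to $\int_{t_i}^\infty(1-F)\,dx$.

Each bounded cell carries at least $2h$ of the finite integral $\int_0^\infty(1-F)\,dx$, so the procedure stops. Proceed symmetrically on $(-\infty,0)$, with $F$ in place of $1-F$. Let $\mathcal P_h$ consist of the two unbounded cells and the halves of all bounded cells.

For an unbounded cell put $m(I)=|\delta(I)|$. Every cell satisfies
$$\int_I|F-G|\,dx\le8h+4m(I).$$
For bounded cells this is Lemma A.1(a). For the right unbounded cell it follows from $\int_I|F-G|\,dx\le2\int_I(1-F)\,dx+\delta(I)$, and the left one is symmetric.

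Call a cell *good* if $m(I)<h$, and *bad* otherwise. Then $\int_I|F-G|\,dx$ is at most $12h$ for a good cell and at most $12m(I)^2/h$ for a bad one.

*Step 2: splitting the remainder.* By the definition of $R$, for $0\le p\le1$,
$$R(p;F,G)=\int v_x(p)\,dx,\qquad v_x(p)=|G(x)-p|\,\mathbf 1\{p\text{ is strictly between }F(x)\text{ and }G(x)\}.\tag{A.2}$$
The function $v_x$ is bounded by $|F(x)-G(x)|$ and has total variation $2|F(x)-G(x)|$. Write $R=R_{\rm good}+R_{\rm bad}$ according to the cell containing $x$. The total variation of $R_{\rm bad}$ is then at most $(24/h)\sum_{J\in\mathcal P_h}\delta(J)^2$.

*Step 3: the good cells.* Fix $p\in(0,1)$. The sets $\{G<p<F\}$ and $\{F<p<G\}$ are bounded intervals, and at most one of them is non-empty. Call their union $B$.

If $B$ contains the interior of a cell $I$, then (A.1) gives
$$|\delta(I)|\ge\int_I|F-p|\,dx\ge\kappa_F(I)=2h,$$
so $I$ is bad. Hence at most two good cells meet $B$ in a set of positive length, and $0\le R_{\rm good}(p)\le24h$. The $N$ increments of $R_{\rm good}$ therefore contribute at most $24Nh$. ∎

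*Proof of Theorem 6.2.* Write $R_n(p)=A_nR(p;F,F_n)$, and fix $\eta>0$ with $\frac12+\eta<\frac1r$.

*Step 1: oscillations of $R_n$.* Let
$$Q_{n,k}=\sum_{J\in\mathcal P_{2^{-k}/A_n}}\mu_n(J)^2,\qquad Y_n=\sum_{k\ge0}2^{-2\eta k}Q_{n,k}.$$
Lemma A.2 with $U=\mathbb R$, applied to the functions $(1-2^{-\eta})2^{-\eta k}\mathbf 1_J$, shows that $Y_n=O_{\mathbb P}(1)$. Given $N$, choose $k$ with $2^k\le\sqrt N<2^{k+1}$. Theorem 6.1 with $h=2^{-k}/A_n$ gives, simultaneously for all $N$ and all $p_0\le\dots\le p_N$,
$$\sum_{i=1}^N|R_n(p_i)-R_n(p_{i-1})|\le24N2^{-k}+24\cdot2^kQ_{n,k}\le48N^{1/2+\eta}(1+Y_n).\tag{A.3}$$

*Step 2: step weights.* Define
$$D_n(w)=A_n\big(L_w(F_n)-L_w(F)\big)-\mu_n(w_+\circ F)+A_n\sum_pj_w(p)\,\mathrm{Gap}(p;F,F_n).$$
This is linear in $w$ and is unaffected by changing finitely many values of $w$. The gaps are disjoint and $\int_0^1|F_n^{-1}-F^{-1}|\,du=\int|F_n-F|\,dx$, so
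$$|D_n(w)|\le4A_n\|w\|_\infty\int|F_n-F|\,dx.\tag{A.4}$$
We have $D_n(1)=0$, and $D_n(\mathbf 1_{(p,1)})=-R_n(p)$ by (1.1) and (3.1). Hence
$$D_n(\mathbf 1_{(a,b)})=R_n(b)-R_n(a),\qquad0\le a<b\le1.\tag{A.5}$$
By Theorem 3.2 and Corollary 3.1, $D_n(w)=o_{\mathbb P}(1)$ for every step function $w$.

*Step 3: general weights.* Rescale $w$ so that the supremum defining its $r$-variation is at most $1$. Let $\lambda(u)$ be that supremum restricted to sequences in $(0,u]$. Then $\lambda$ is non-decreasing, and $|w(v)-w(u)|^r\le\lambda(v)-\lambda(u)$ for $u<v$.

The level sets of $\lfloor2^k\lambda\rfloor$ form nested partitions of $(0,1)$ into at most $2^k+1$ intervals. On each such interval, let $w_k$ be constant and equal to one of the values of $w$ there. Then $\|w-w_k\|_\infty$ and $\|w_{k+1}-w_k\|_\infty$ are at most $2^{-k/r}$, and $w_{k+1}-w_k$ has at most $2^{k+2}$ steps. By (A.3)–(A.5),
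$$|D_n(w)-D_n(w_K)|\le48(1+Y_n)\sum_{k\ge K}2^{-k/r}\,2^{(k+2)(1/2+\eta)}.$$
The series converges by the choice of $\eta$. Letting $n\to\infty$ and then $K\to\infty$ proves (6.1).

*Step 4: the limit.* For each jump point $p$ of $F^{-1}$, let $I_p=[F^{-1}(p),F^{-1}(p+))$. Put $m_{n,p}=A_nm(I_p)$, computed with $G=F_n$. The intervals $I_p$ are disjoint, so Lemma A.2 gives
$$S_n:=\Big(\sum_pm_{n,p}^2\Big)^{1/2}=O_{\mathbb P}(1).$$

The quantity $A_n\mathrm{Gap}(p;F,F_n)$ is the maximum of the concave function $t\mapsto\mu_n([q,t))$ on $[q,\bar q]$. Let $M_{n,k}(p)$ be its maximum over the $2^k+1$ equally spaced points. Since $\kappa_F(I_p)=0$, Lemma A.1 gives
$$0\le M_{n,k}(p)\le A_n\mathrm{Gap}(p;F,F_n)\le4m_{n,p},\qquad A_n\mathrm{Gap}(p;F,F_n)-M_{n,k}(p)\le8\cdot2^{-k}m_{n,p}.$$

Define $\mathcal M_k(p)$ in the same way from $\mathcal L$, so that $\mathcal M_k(p)\uparrow\mathcal M(p)$. The first bound, the portmanteau theorem and monotone convergence show that $\sum_p\mathcal M(p)^2<\infty$ almost surely. Also $\sum_pj_w(p)^2<\infty$, because $r<2$. So the series in (6.2) converges absolutely.

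Let $P_k$ be finite sets increasing to the set of jump points of $F^{-1}$. For each $k$, the continuous mapping theorem gives
$$\mu_n(w_+\circ F)-\sum_{p\in P_k}j_w(p)M_{n,k}(p)\xrightarrow{d}\mathcal L(w_+\circ F)-\sum_{p\in P_k}j_w(p)\mathcal M_k(p).$$
As $k\to\infty$, the right-hand side tends almost surely to the limit in (6.2). By the Cauchy–Schwarz inequality, the left-hand side differs from the leading terms of (6.1) by at most
$$S_n\Big[8\cdot2^{-k}\Big(\sum_pj_w(p)^2\Big)^{1/2}+4\Big(\sum_{p\notin P_k}j_w(p)^2\Big)^{1/2}\Big],$$
where the sums run over jump points of $F^{-1}$. The bracket tends to zero as $k\to\infty$. The approximation theorem for weak convergence (Billingsley, 1999, Theorem 3.2) now yields (6.2). ∎

### A.4 Proofs for Examples 5.1 and 5.2

For a statistic $T_n$, let $T_n^*$ be its value after $n^{-1/2}$ is added to each $\eta_t$ with $-n<t\le n$. The likelihood ratio of this shift has second moment $e^2$, so
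$$\mathbb P(|T_n^*|>M)\le e\,\mathbb P(|T_n|>M)^{1/2}.$$
Consequently, if $T_n$ is bounded in probability, then so is $T_n^*-T_n$.

In Example 5.1, the shift increases each of $X_1,\dots,X_n$ by at least $n^{-1/2}\log n$. For $T_n=\sqrt n\int_p^1(F_n^{-1}-F^{-1})\,du$, it follows that $T_n^*-T_n\ge(1-p)\log n$. So $T_n$ is not bounded in probability.

In Example 5.2, take $T_n=\sqrt n\,(F(0)-F_n(0))$ and fix $m$. Let $N_n$ count the indices $t\in\{1,\dots,n\}$ such that
$$K_t\le m\quad\text{and}\quad-K_tn^{-1/2}<\eta_t+\dots+\eta_{t-K_t+1}<0 .$$
The shift never changes a positive $X_t$ into a negative one, so $T_n^*-T_n\ge N_n/\sqrt n$ for $n\ge m$. The counted events are independent at lags of at least $m$, so $\mathrm{Var}\,N_n\le2m\,\mathbb EN_n$. Computing $\mathbb EN_n$ from the normal density gives
$$\frac{N_n}{\sqrt n}\to\sum_{k\le m}\mathbb P(K_0=k)\sqrt{\frac k{2\pi}}\quad\text{in probability}.$$
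The limit tends to infinity with $m$, so $T_n$ is not bounded in probability. ∎
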